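# THE PRICE OF CHECKPOINT SELECTION UNDER RANDOM LOW-RANK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrap-Zoom builds a confidence interval for the risk of a selected checkpoint from the joint tail of the validation errors. We construct dependence structures on which this interval is exponentially wider than necessary. Suppose that $K$ checkpoints have Gaussian errors driven by $d$ factors through known random sign loadings, with $(\log K)^{30}\le d\le K$. At any fixed confidence level, and with probability tending to one over the loadings, the minimax width is of order $\sqrt{\log d}$ standard errors. Yet the joint tail is within $o(1)$ of that of independent checkpoints, whose minimax width is of order $\sqrt{\log K}$. The upper bound holds at every risk vector and leaves the selection rule unchanged.

For bounded losses and a validation size $m$ above a large power of $\log K$, we obtain an interval that covers under every loss law. Its expected width is $O(\sqrt{(\log\log K)/m})$ on a family of laws where Bootstrap-Zoom's worst-case width is of order $\sqrt{(\log K)/m}$. Our intervals are randomized and computationally expensive, and all results are asymptotic in $K$.

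## 1 INTRODUCTION

The checkpoint with the smallest validation loss looks better than it is, and an interval for its population risk has to allow for this. Bootstrap-Zoom (B-Zoom; Anonymous, 2027) extends the zoom correction of Zrnic & Fithian (2025) by estimating the *joint tail*, the probability that at least one checkpoint's error crosses its threshold. Its authors find that dependence between checkpoints usually explains most of the width saved over Bonferroni. We ask whether the joint tail captures everything that dependence can save.

There is a natural reason to expect that it does. When all risks are tied, the selected checkpoint has the most optimistic of $K$ errors. If the correlations are tiny, that error is about $\sqrt{2\log K}$ standard errors, exactly as under independence. Under independence, no valid interval has worst-case width of smaller order.

This expectation is wrong. Correlations too small to move the joint tail can make the selected checkpoint's error *estimable*, uniformly over all risk vectors. An interval can then subtract the error instead of covering it.

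We make three contributions.

- We find the minimax width for Gaussian errors with $d$ factors and known random sign loadings, where $(\log K)^{30}\le d\le K$ and $K\to\infty$. It is of order $\sqrt{\log d}$, which can be as small as $\sqrt{\log\log K}$. B-Zoom's width at tied risks is of order $\sqrt{\log K}$ throughout this range (Section 3).
- We carry the upper bound to bounded losses with unknown covariance, for $m$ above a large power of $\log K$ (Section 4.1). We also give a Gaussian example in which the minimax width tends to that of the uncorrected interval, while B-Zoom's width at tied risks diverges (Section 4.2).
- We show that the minimax width is not monotone in the number of random factors. At $d=\lfloor\log K\rfloor$ it is at least of order $(\log K)^{1/6}$ (Section 4.3).

## 2 SETUP AND METHOD

The method shrinks the selected value toward a center, chosen so that the risks look normally distributed around it.

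### 2.1 The minimax width

As in Anonymous (2027), the checkpoints are fixed before validation. The loss matrix has $m$ i.i.d. rows in $[0,1]^K$, with population mean $\mu$ and sample mean $\hat\mu$. The target is $\mu_{\hat k}$, where $\hat k$ is the smallest minimizer of $\hat\mu$.

Except in Section 4.1, we use the Gaussian version of this model. We standardize and negate the losses, so that

$$X=\nu+Z,\qquad Z\sim N(0,R),\qquad \hat k=\min\arg\max_k X_k .$$

The correlation matrix $R$ is known and $\nu\in\mathbb R^K$ is arbitrary. A possibly randomized interval $I$ is *valid* if $\mathbb P_\nu(\nu_{\hat k}\in I)\ge1-\alpha$ for every $\nu$. The *minimax width* and the joint tail are

$$\mathcal W_\alpha(R)=\inf_{I\text{ valid}}\ \sup_\nu\ \mathbb E_\nu|I|,\qquad S_R(x)=\mathbb P(\exists k:|Z_k|>x_k).$$

For a vector $y$ of discounts, let $\psi(y)=\inf\{r\ge0:S_R(r\mathbf 1\vee y)\le\alpha\}$ and $r_{\rm sim}=\psi(0)$. B-Zoom accepts $t$ when $|X_{\hat k}-t|\le\psi(y)$ for one of its discount vectors $y$. We need only that these satisfy $0\le y_k\le(t-X_k)_+/3$. B-Zoom's *width* means the length of the hull of the accepted set, with the exact tail and no variance floor.

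### 2.2 Generic loadings

Let $V$ be a $K\times d$ matrix with rows $v_k=\varepsilon_k/\sqrt d$, where $\varepsilon_k\in\{\pm1\}^d$, and take $R=VV^\top$. The loadings are *random* when all signs are independent and uniform. Write

$$\Lambda=\log K,\qquad \rho=\Lambda^{-5},\qquad \kappa=\sqrt d\,\Lambda^{-6},\qquad \lambda=\sqrt{18\log d},\qquad v_0=\mathbf 1/\sqrt d .$$

Outside Section 4.3 we assume $\Lambda^{30}\le d\le K$.

For a unit vector $u$ and $T\subseteq[K]$, put $N_T(u,t)=\#\{k\in T:\langle\varepsilon_k,u\rangle\ge t\}$. Call $u$ *regular for $T$* if these counts have a Gaussian tail up to powers of $d$:

$$d^{-1}|T|e^{-t^2/2}-d^2\ \le\ N_T(u,t)\ \le\ d^3\big(|T|e^{-t^2/2}+1\big)\qquad\text{for all }t\ge0. \tag{1}$$

The matrix $V$ is *generic* if it has three properties.

- **(G1)** It has rank $d$, and $|\langle v_k,v_l\rangle|\le\sqrt{6\Lambda/d}$ for $0\le k<l\le K$.
- **(G2)** For every unit $u$, at most $d^2$ indices have $|\langle\varepsilon_k,u\rangle|>3\sqrt\Lambda$.
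- **(G3)** Every $T\subseteq[K]$ has a list $\mathcal N(T)$ of at most $K^2$ unit vectors with the following property. If a unit vector $u$ has $\langle u,u'\rangle\le\rho$ for all $u'\in\mathcal N(T)$, then $u$ and $-u$ are regular for $T$.

**Proposition 1.** *Random loadings are generic with probability tending to one as $K\to\infty$, uniformly over $\Lambda^{30}\le d\le K$.*

Property (G3) must hold for all subsets because the risks may depend on $V$ in any way, and so may put any subset in contention.

### 2.3 From regular directions to an interval

Write $Z=Vg$ with $g\sim N(0,I_d)$, and $\nu=b+V\theta$ with $V^\top b=0$. Observing $X$ amounts to observing $b$ and $Y=\theta+g$.

A *center* $c\in\mathbb R^d$ gives a guess $a=b+Vc$ for $\nu$. If $\theta-c=s\sqrt d\,u$ with $s\ge0$ and $\|u\|=1$, then

$$X_k=a_k+s\langle\varepsilon_k,u\rangle+Z_k. \tag{2}$$

If the numbers $\langle\varepsilon_k,u\rangle$ were standard normal draws, the regression estimate $(X_k-a_k)/(1+s^2)$ of $Z_k$ would stay accurate however large $X_k$ is. Regularity supplies a deterministic substitute for that assumption.

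A *slice* of $a$ is a nonempty set of the form $\{k:a_k\text{ lies in a given interval}\}$. Let $\mathcal N(a)$ be the union of the lists $\mathcal N(T)$ over all slices, so that $|\mathcal N(a)|\le K^4$. If $u$ is irregular for a slice, some vector in $\mathcal N(a)$ points from $c$ toward $\theta$. Algorithm 1 follows such vectors until it finds no more.

> **Input.** $X$, a generic $V$, and $\alpha\in(0,1)$.
>
> 1. Compute $Y=(V^\top V)^{-1}V^\top X$ and $b=X-VY$. Draw a centered Gaussian triple $(G_1,G_2,G_3)$ with covariance $(\Lambda^2I_3-\mathbf 1\mathbf 1^\top)\otimes I_d$, and set $Y_i=Y+G_i$.
> 2. Start at $c=Y_1$. For at most $\lceil3\Lambda^{14}\rceil$ rounds, take the first $u'\in\mathcal N(b+Vc)$ with $\langle Y_2-c,u'\rangle>2\kappa$ and replace $c$ by $c+\kappa u'$. Stop when there is none.
> 3. Set $a=b+Vc$, $\ \hat s^2=(\|Y_3-c\|^2/d-\Lambda^2)_+$ and $\hat Z_k=(X_k-a_k)/(1+\hat s^2)$.
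> 4. Compute the gap $D=\min_{l\ne\hat k}(X_{\hat k}-X_l)/(1-R_{\hat kl})$ and the cutoff $D_0=\alpha/(4+4\lambda)$.
> 5. If $D\le D_0$, return $[X_{\hat k}-\hat Z_{\hat k}\pm2\lambda]$. Otherwise return $[X_{\hat k}-2\log(4/\alpha)/D_0,\ X_{\hat k}+\lambda]$.

Algorithm 1: An interval for the selected value. The added noise never affects $\hat k$.

## 3 WIDTH GUARANTEE

Informally, generic loadings replace the number of checkpoints by the number of factors:

$$\mathcal W_\alpha(VV^\top)\asymp\sqrt{\log d},\qquad\text{whereas}\qquad\mathcal W_\alpha(I_K)\asymp\sqrt{\log K}.$$

**Theorem 2 (Minimax width under generic loadings).** *Fix $\alpha\in(0,1)$. There are $c_\alpha,C_\alpha>0$ such that the following hold for all sufficiently large $K$, uniformly over $\Lambda^{30}\le d\le K$ and generic $V$.*

*(i) Algorithm 1 always has width at most $C_\alpha\sqrt{\log d}$. At every $\nu\in\mathbb R^K$, it misses $\nu_{\hat k}$ with probability at most $\alpha/2+O(\Lambda^{-1/4})\le\alpha$.*

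*(ii) $\mathcal W_\alpha(VV^\top)\ge c_\alpha\sqrt{\log d}$ and $\mathcal W_\alpha(I_K)\ge c_\alpha\sqrt{\log K}$.*

*(iii) $\sup_x|S_{VV^\top}(x)-S_{I_K}(x)|=O(\Lambda^{-6})$. At $\nu=0$, under either correlation matrix, B-Zoom's width is at least $(1-o(1))\sqrt{2\log K}$ with probability tending to one.*

Bonferroni's interval gives the matching upper bound for $I_K$. B-Zoom's worst-case width therefore has the optimal order under independence. At $d=\lceil\Lambda^{30}\rceil$, with almost the same joint tail, it is exponentially larger than the optimum.

**How the proof handles selection.** The upper bound has four steps.

1. Every move of the search reduces $\|\theta-c\|^2$ by a fixed amount. The search ends either close to $\theta$ or at a center from which the direction of $\theta$ is regular.
2. At such a center, the expected number of checkpoints that have a large error, come near the top and are badly estimated tends to zero. This uses both sides of (1).
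3. The center comes from copies of $Y$ with standard deviation $\Lambda$. Selecting a checkpoint shifts $Y$ by only $O(\sqrt\Lambda)$, so it barely changes the law of the center.
4. A small gap $D$ indicates a large error, where step 2 applies. A large gap indicates an error of order at most $\sqrt{\log d}$.

**Scope of Theorem 2.** Coverage averages over $Z$ and the algorithm's noise, at a fixed $V$ and a fixed $\nu$. It is not conditional on $\hat k$. The exponent 30 is not optimized, and the range of $d$ is nonempty only for extremely large $K$. We give no efficient way to compute the lists $\mathcal N(T)$.

## 4 EXAMPLES

### 4.1 Bounded losses with unknown covariance

The experiments of Anonymous (2027) draw validation rows with replacement from a finite pool. Our example has the same form. A *pool law* draws each row from the $d$ vectors

$$w+\tfrac14(\varepsilon_{1i},\dots,\varepsilon_{Ki}),\qquad i\in[d], \tag{3}$$

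with probabilities $p_i$ within $d^{-5}$ of $1/d$. Here $V$ is generic and $w\in[1/4,3/4]^K$ is arbitrary. Every loss has standard deviation $1/4-o(1)$, so these laws meet the variance condition of B-Zoom's guarantee. The choice $w_k=1/2-\sum_ip_i\varepsilon_{ki}/4$ ties all risks.

**Theorem 3 (Bounded losses).** *Fix $\alpha\in(0,1)$. Let $K$ be sufficiently large, $d=\lceil\Lambda^{30}\rceil$ and $m\ge d^9$. There is a randomized interval, computed from the loss matrix alone, with two properties.*

*(i) It covers $\mu_{\hat k}$ with probability at least $1-\alpha$ under every law on $[0,1]^K$.*

*(ii) Its expected width is at most $C_\alpha\sqrt{(\log\log K)/m}$ under every pool law.*

*Under pool laws with tied risks, B-Zoom's width is at least $(1/4-o(1))\sqrt{2(\log K)/m}$ with probability tending to one.*

The condition on $m$ eventually holds for $K=m^2$. The two widths are then $O(\sqrt{(\log\log m)/m})$ and of order $\sqrt{(\log m)/m}$. Our minimax lower bounds are proved only in the Gaussian model.

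### 4.2 Where selection is asymptotically free

Adding a dominant common factor makes all checkpoints strongly correlated and removes the remaining cost.

**Corollary 4.** *Fix $\alpha\in(0,1)$. Let $V$ be generic with $d=\lceil\Lambda^{30}\rceil$, and put $\epsilon=1/\log\log K$ and $R=(1-\epsilon^2)\mathbf 1\mathbf 1^\top+\epsilon^2VV^\top$. As $K\to\infty$,*

$$\mathcal W_\alpha(R)\to2z_{1-\alpha/2},$$

*the width of the uncorrected interval. At $\nu=0$, B-Zoom's width is at least $(1-o(1))\sqrt{2\log K}/\log\log K$ with probability tending to one.*

Hence no function of $r_{\rm sim}$ that tends to infinity can bound the minimax width from below for all $R$.

### 4.3 Where the logarithmic rate fails

Theorem 2 needs some lower limit on $d$.

**Proposition 5.** *Fix $\alpha\in(0,1)$. If $d\to\infty$ and $d\le\log K$, then random loadings satisfy $\mathcal W_\alpha(VV^\top)\ge c_\alpha d^{1/6}$ with probability tending to one.*

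The minimax width is thus at least of order $\Lambda^{1/6}$ at $d=\lfloor\Lambda\rfloor$. It falls to order $\sqrt{\log\Lambda}$ at $d=\lceil\Lambda^{30}\rceil$ and rises to order $\sqrt\Lambda$ at $d=K$.

## 5 RELATED WORK AND DISCUSSION

Locally simultaneous inference, the zoom correction and the Cumulative-Gap interval become narrower when few candidates can win (Zrnic & Fithian, 2024; 2025; Shi & Barber, 2026). Each contains the observed value $X_{\hat k}$. Under generic loadings and tied risks, every valid interval with that property has expected width at least $(1-\alpha-o(1))\sqrt{2\log K}$. Conditional and hybrid intervals adapt to the top gap (Lee et al., 2016; Andrews et al., 2024), and our gap test uses their truncated normal pivot. Bakshi et al. (2026) obtain short intervals by randomizing the selection, which changes the target.

For covering all means at once, $r_{\rm sim}$ is the natural benchmark. Su (2027) determines how closely it can be approached with unknown covariance, and Chernozhukov et al. (2026) sharpen the Gaussian approximation behind it. Painsky (2026) asks for complexity-dependent lower bounds for a different target, the index of the population winner. Corollary 4 shows that a diverging bound in terms of $r_{\rm sim}$ is impossible for the selected risk. We know of no earlier result that determines the minimax width for the selected risk at an order below $r_{\rm sim}$.

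Shrinkage is a classical remedy for selection bias when the means follow a prior (Hwang, 1993; Efron, 2011). Factor adjustment removes low-rank noise when the means are sparse (Fan et al., 2012). Theorem 2 assumes neither. The product prior in our lower bound follows the Bayesian approach of Sackrowitz & Samuel-Cahn (1986), and we include the independent case as a benchmark.

Several proof devices are borrowed. Property (G3) is a relative of the normality of typical projections (Diaconis & Freedman, 1984). Its proof uses random subsampling in the manner of Clarkson & Shor (1989) and a randomized Lindeberg replacement (Chatterjee, 2005; Deng & Zhang, 2020). The search is an energy-decrement argument (Frieze & Kannan, 1999). The noisy copies and their insensitivity to selection draw on data fission and stability (Leiner et al., 2025; Zrnic & Jordan, 2023). Tillich & Zémor (2004) apply Gaussian isoperimetry to decoding, as we do for Proposition 5.

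**Discussion.** Even an exact joint tail can leave most of the benefit of dependence unused. We do not determine the minimax width for $d$ below $(\log K)^{30}$. It also remains open whether an efficient method can gain anything comparable on real training paths.

## GUIDE TO THE APPENDIX

| Claim | Proof |
|---|---|
| Random loadings are generic (Proposition 1) | Appendix A |
| Upper bound, Theorem 2(i) | Appendices B.1–B.3 |
| Lower bounds, Theorem 2(ii) | Appendix B.4 |
| Joint tail and B-Zoom's width, Theorem 2(iii) | Appendix B.5 |
| Theorem 3, Corollary 4 and Proposition 5 | Appendices C.1–C.3 |

Throughout, $K$ is sufficiently large, and asymptotic notation is uniform in $d$, $V$ and $\nu$. The normal density $\varphi$ and tail $\bar\Phi$ satisfy $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and

$$x_+\le\varphi(x)/\bar\Phi(x)\le1+x_+\qquad(x\in\mathbb R). \tag{4}$$

## A GENERIC LOADINGS

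### A.1 Bounds for one row

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_J$ be jointly Gaussian standard variables with pairwise correlations at most $2\rho$. If every $x_j\le3\sqrt\Lambda$, then*

$$\mathbb P(\zeta_j<x_j\ \text{for all } j)\le K^{-3}+\exp\Big(-\tfrac12\sum_j\bar\Phi(x_j)\Big).$$

*Proof.* By Slepian's inequality, the probability can only increase if we replace $\zeta_j$ by $\sqrt{2\rho}\,\eta_0+\sqrt{1-2\rho}\,\eta_j$, with independent standard $\eta_j$. Outside the event $\{\eta_0<-\sqrt{6\Lambda}\}$, which has probability at most $K^{-3}$, the constraints imply $\eta_j<x_j+1/\Lambda$ for every $j$. By (4), $\bar\Phi(x_j+1/\Lambda)\ge\bar\Phi(x_j)/2$. Independence finishes the proof. □

A tuple $(u_1,\dots,u_J)$ of unit vectors is *$x$-spread* if $\|u_j\|_\infty\le x$ for all $j$ and $\langle u_j,u_l\rangle\le x$ for all $j\ne l$. Put

$$q=\lceil\Lambda^2\rceil,\qquad\delta=d^{-1/2},\qquad t_i=\sqrt{2i\log2}\quad(0\le i\le\lceil\log_2K\rceil).$$

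Thus $e^{-t_i^2/2}=2^{-i}$, $\ 2^i\le2K$ and $t_i\le2\sqrt\Lambda$.

**Lemma 7.** *Fix $i$ and a $2\rho$-spread tuple of length $J$. Let $\varepsilon$ be a uniform sign vector.*

*(a) If $J\le2^i$, the probability that $\langle\varepsilon,u_j\rangle\ge t_i-\delta$ for $q$ or more indices $j$ is at most $K^{-2}$.*

*(b) If $J=q2^i$, the probability that $\max_j\langle\varepsilon,u_j\rangle<t_i+\delta$ is at most $K^{-2}$.*

*Proof. Step 1. Part (a) holds.* The sum of any $q$ of the vectors has squared norm at most $q(1+2q\rho)$. By Hoeffding's inequality for that sum, all $q$ inequalities hold with probability at most

$$\exp\Big(-\frac{q(t_i-\delta)_+^2}{2(1+2q\rho)}\Big)\le(2\cdot2^{-i})^q,$$

because $t_i\delta$ and $q\rho t_i^2$ tend to zero. There are at most $(eJ/q)^q$ choices of indices, and $(2e/q)^q\le K^{-2}$.

*Step 2. A smooth majorant for (b) has small Gaussian mean.* Put $t=t_i+\delta$, $\beta=\Lambda^{3/2}$ and

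$$f_j(x)=J^{-1}e^{\beta(\langle x,u_j\rangle-t)},\qquad F(x)=\Big(1+\sum_jf_j(x)\Big)^{-1}.$$

On the event in (b), $F(\varepsilon)\ge1/2$. Since $J\le K^2$, we have $F(x)\le K^{-3}$ whenever $\max_j\langle x,u_j\rangle\ge t+5\Lambda^{-1/2}$. By (4), $J\bar\Phi(t+5\Lambda^{-1/2})$ is at least a constant times $\Lambda^{3/2}$. Lemma 6 therefore gives $\mathbb EF(g)\le3K^{-3}$ for $g\sim N(0,I_d)$.

*Step 3. The third derivatives are controlled by $F$.* Define $H_l=F^2\sum_jf_j|u_{jl}|^3$. The weights $Ff_j$ sum to at most one, so differentiation and Hölder's inequality give

$$|\partial_l^3F|\le13\beta^3H_l,\qquad\sum_lH_l\le2\rho F.$$

Changing one coordinate by $y$ changes $H_l$ by a factor of at most $e^{6\beta\rho|y|}\le e^{|y|}$ in either direction.

*Step 4. Signs and Gaussians give comparable means.* Let $x$ have independent coordinates, each a uniform sign with probability $\tau$ and standard normal otherwise. Write $\phi(\tau)=\mathbb EF(x)$. The derivative $\phi'(\tau)$ is the sum over $l$ of the change in $\mathbb EF$ when coordinate $l$ is switched from normal to sign.

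Let $x^{(l)}$ be $x$ with coordinate $l$ set to zero, and expand around $x^{(l)}$. The two laws share their first two moments. By Step 3, the $l$th change is $O(\beta^3\,\mathbb EH_l(x^{(l)}))$. Also

$$\mathbb EH_l(x)\ge\mathbb Ee^{-|x_l|}\;\mathbb EH_l(x^{(l)})\ge e^{-1}\mathbb EH_l(x^{(l)}).$$

Summing gives $|\phi'|=O(\beta^3\rho\,\phi)=O(\Lambda^{-1/2}\phi)$. Hence $\phi(1)\le2\phi(0)$, and the probability in (b) is at most $12K^{-3}\le K^{-2}$. □

### A.2 Proof of Proposition 1

*Step 1. Property (G1) holds.* By Hoeffding's inequality, each of at most $K^2$ inner product bounds fails with probability at most $2K^{-3}$. A random $d\times d$ sign matrix is invertible with probability tending to one (Kahn et al., 1995).

*Step 2. Lemma 7 has few exceptional rows, for all tuples at once.* Take a $1/d$-net of the unit sphere with at most $(3d)^d$ points. Rounding to the net moves each $\langle\varepsilon_k,u\rangle$ by at most $\delta$ and turns a $\rho$-spread tuple into a $2\rho$-spread one.

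The rows are independent. For a fixed rounded tuple, more than $Jd^2$ rows have the event of Lemma 7 with probability at most $(K\cdot K^{-2})^{Jd^2}$. The sum of $(3d)^{dJ}K^{-Jd^2}$ over $J\ge1$, over $i$ and over the two parts of the lemma tends to zero.

Say that row $k$ *meets* $u$ at level $i$ if $\langle\varepsilon_k,u\rangle\ge t_i$. With probability tending to one, the following hold for every $i$ and every $\rho$-spread tuple of length $J$.

- **(A)** If $J\le2^i$, at most $Jd^2$ rows meet $q$ or more of its members.
- **(B)** If $J=q2^i$, at most $Jd^2$ rows meet none of its members.

The same argument for single net points gives (G2), since $\mathbb P(|\langle\varepsilon,u\rangle|>3\sqrt\Lambda-\delta)\le K^{-2}$. The rest of the proof is deterministic. Fix any $T\subseteq[K]$.

*Step 3. Every $\rho$-spread tuple of length $J=q2^i$ has a member with*

$$N_T(u,t_i)\ge|T|2^{-i}/q-d^2. \tag{5}$$

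Indeed, (B) gives $\sum_jN_T(u_j,t_i)\ge|T|-Jd^2$.

*Step 4. Every $\rho$-spread tuple of length $J=2^i$ has a member with*

$$N_T(u,t_i)\le4q|T|2^{-i}+32q\Lambda d^2. \tag{6}$$

For an integer $x$ with $4q<x\le J$, let $n_x$ count the rows that meet at least $x$ members. Draw a uniform subtuple of length $J'=\lceil4qJ/x\rceil\le8qJ/x$. Each such row meets a hypergeometric number of its members, with mean at least $4q$ and variance at most the mean. By Chebyshev's inequality, this number reaches $q$ with probability at least $1/2$.

Applying (A) to every subtuple gives $n_x\le2J'd^2\le16qJd^2/x$. Therefore

$$\sum_jN_T(u_j,t_i)\le4q|T|+\sum_{4q<x\le J}n_x\le4q|T|+32q\Lambda Jd^2,$$

which proves (6).

*Step 5. Maximal tuples form the list.* For each $i$ and each of (5) and (6), choose a maximal $\rho$-spread tuple of vectors violating that inequality. By Steps 3 and 4, it has fewer than $q2^i$ members. Let $\mathcal N(T)$ contain all these vectors, the $d$ coordinate vectors, and the negatives of both. Its size is at most $2(d+8qK)\le K^2$.

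Suppose that $\langle u,u'\rangle\le\rho$ throughout $\mathcal N(T)$. Then $\|u\|_\infty\le\rho$, and maximality shows that $u$ satisfies (5) and (6) for every $i$. The same holds for $-u$.

Between consecutive $t_i$, the function $e^{-t^2/2}$ changes by a factor of two and $N_T$ is monotone, which gives (1). Beyond the last $t_i$ we have $|T|e^{-t^2/2}\le1$. There the lower bound in (1) is negative, and the upper bound follows from (6) at the last level. □

## B PROOF OF THEOREM 2

### B.1 The search

Fix $\nu=b+V\theta$. A pair $(c,\hat s)$ is *good* if, with $s=\|\theta-c\|/\sqrt d$,

$$\langle\theta-c,u'\rangle\le3\kappa\ \text{ for all }u'\in\mathcal N(b+Vc),\qquad|\hat s^2-s^2|\le1/\Lambda .$$

**Lemma 8.** *Algorithm 1 produces a good pair with probability $1-O(1/\Lambda)$.*

*Proof. Step 1. All comparisons are accurate.* By their covariances, $Y_1,Y_2,Y_3$ are independent $N(\theta,\Lambda^2I_d)$ vectors. With probability $1-O(1/d)$, we have $\|Y_1-\theta\|^2\le2\Lambda^2d$.

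Put $n=\lceil3\Lambda^{14}\rceil$. Given $Y_1$, the possible runs of the search examine at most $\sum_{l=1}^nK^{4l}=\exp(O(\Lambda^{15}))$ directions in total. Each has $|\langle Y_2-\theta,u'\rangle|>\kappa$ with probability at most $2\exp(-\Lambda^{16}/2)$. By a union bound, we may assume that none does.

*Step 2. The search stops before its limit.* Each move has $\langle\theta-c,u'\rangle>\kappa$, so it lowers $\|\theta-c\|^2$ by at least $\kappa^2$. There are at most $2\Lambda^2d/\kappa^2=2\Lambda^{14}<n$ moves. The search therefore ends by finding no direction, which gives the first condition.

*Step 3. The scale is accurate.* Given $Y_1$ and $Y_2$, the variable $\|Y_3-c\|^2/d$ has mean $s^2+\Lambda^2$ and variance $(2\Lambda^4+4\Lambda^2s^2)/d\le10\Lambda^4/d$. Chebyshev's inequality gives the second condition. □

### B.2 Shrinkage at a fixed good center

Choose the level $x_*$ so that

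$$\sum_k\mathbb P(X_k\ge x_*)=\Lambda^{1/4}, \tag{7}$$

and define

$$\mathcal F_k=\{X_k\ge x_*,\ \ \lambda\le Z_k\le2\sqrt\Lambda,\ \ |\hat Z_k-Z_k|>2\lambda\}.$$

**Lemma 9.** *If $\hat Z$ is computed from a fixed good pair, then $\sum_k\mathbb P(\mathcal F_k)\le2/d$.*

*Proof.* Use (2), with any unit $u$ when $s=0$, and write $\xi_k=\langle\varepsilon_k,u\rangle$.

*Step 1. We may assume regularity.* By (G2), indices with $|\xi_k|>3\sqrt\Lambda$ contribute at most $d^2\bar\Phi(\lambda)\le d^{-7}$. For any other index, on $\mathcal F_k$, replacing $\hat s$ by $s$ changes $\hat Z_k$ by at most $(|\xi_k|+|Z_k|)/\Lambda\le\lambda$. Hence $\mathcal F_k$ implies

$$\frac{s\,|sZ_k-\xi_k|}{1+s^2}>\lambda. \tag{8}$$

If $s\le\Lambda^{-1/2}$, the left side is at most $4<\lambda$, and the proof is complete. Otherwise goodness gives $\langle u,u'\rangle\le3\Lambda^{-11/2}\le\rho$ on $\mathcal N(a)$. By (G3), $u$ and $-u$ are regular for every slice of $a$.

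*Step 2. Failure requires a large radius.* Put $\sigma=\sqrt{1+s^2}$ and $h_k=(x_*-a_k)/\sigma$, and rotate:

$$P_k=(s\xi_k+Z_k)/\sigma,\qquad Q_k=(sZ_k-\xi_k)/\sigma .$$

The condition $X_k\ge x_*$ reads $P_k\ge h_k$, and (8) gives $|Q_k|>\lambda$. The sets $T_j=\{k:j\le(h_k)_+^2/2<j+1\}$, for $j=0,1,\dots$, partition $[K]$, and each nonempty one is a slice. For $k\in T_j$ with $|\xi_k|\le3\sqrt\Lambda$, the event $\mathcal F_k$ implies

$$2j+\lambda^2\le P_k^2+Q_k^2=\xi_k^2+Z_k^2\le13\Lambda .$$

Only $j\le7\Lambda$ can contribute. Since $\mathcal F_k$ also requires $Z_k\ge\lambda$,

$$\mathbb P(\mathcal F_k)\le\bar\Phi\Big(\sqrt{\lambda^2+(2j-\xi_k^2)_+}\Big)\le d^{-9}\min\{1,e^{\xi_k^2/2-j}\}. \tag{9}$$

*Step 3. The lower bound in (1) limits $|T_j|$.* Put $z=\sqrt{2(j+1)}/\sigma$ and $t=sz$, so that $t^2+z^2=2(j+1)$. If $k\in T_j$, $\xi_k\ge t$ and $Z_k\ge z$, then $P_k\ge\sqrt{2(j+1)}>h_k$. By (7), (1) and (4),

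$$\Lambda^{1/4}\ge N_{T_j}(u,t)\bar\Phi(z)\ge\frac{|T_j|e^{-(j+1)}}{d\sqrt{2\pi}\,(1+z)}-d^2 .$$

For $j\le7\Lambda$ we have $z\le4\sqrt\Lambda$, and so $|T_j|\le d^4e^j$.

*Step 4. The upper bound in (1) limits the failures.* For $0\le l\le j$, regularity of $u$ and $-u$ shows that at most $4d^7e^{j-l}$ indices in $T_j$ have $\xi_k^2/2\ge l$. Grouping by $l=\min\{j,\lfloor\xi_k^2/2\rfloor\}$ gives

$$\sum_{k\in T_j}\min\{1,e^{\xi_k^2/2-j}\}\le\sum_{l=0}^je^{l+1-j}\cdot4d^7e^{j-l}=4e(j+1)d^7 .$$

The sum over $j\le7\Lambda$ is at most $d^8$. With (9) and Step 1, the total is at most $d^{-1}+d^{-7}$. □

### B.3 Coverage

The width bound is immediate from the algorithm. We prove the coverage bound in part (i).

*Step 1. One error barely affects the center.* Conditioning on $Z_k=z$ changes the law of $(Y_i-\theta)_{i\le3}$ only along $v_k$, where $N(0,\Lambda^2I_3)$ becomes $N(z\mathbf 1,\Lambda^2I_3-\mathbf 1\mathbf 1^\top)$. The total variation distance equals that between $N(0,\Lambda^2)$ and $N(\sqrt3z,\Lambda^2-3)$. It is $O(\Lambda^{-1/2})$ for $|z|\le2\sqrt\Lambda$.

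The event $\mathcal F_k$ depends only on $Z_k$ and $(c,\hat s)$. Integrating over $z$ shows that replacing the pair by an independent copy changes $\mathbb P(\mathcal F_k)$ by $O(\Lambda^{-1/2})\,\mathbb P(X_k\ge x_*)$. Lemmas 8 and 9 and equation (7) now give, for the algorithm's own pair,

$$\sum_k\mathbb P(\mathcal F_k)\le2/d+\Lambda^{1/4}\,O(\Lambda^{-1}+\Lambda^{-1/2})=O(\Lambda^{-1/4}).$$

*Step 2. Large selected errors are estimated well.* Indices with $x_*-\nu_k>3\sqrt\Lambda$ contribute at most one to (7). Lemma 6 applies to the others by (G1), and gives

$$\mathbb P(X_{\hat k}<x_*)\le K^{-3}+e^{-(\Lambda^{1/4}-1)/2}.$$

Also $\mathbb P(\max_kZ_k>2\sqrt\Lambda)\le1/K$. Therefore

$$\mathbb P\big(Z_{\hat k}\ge\lambda,\ |\hat Z_{\hat k}-Z_{\hat k}|>2\lambda\big)=O(\Lambda^{-1/4}). \tag{10}$$

*Step 3. The gap measures the error.* The vector $Z-Z_kR_{\cdot k}$ is independent of $Z_k$. Given this vector, each difference $X_k-X_l$ is a constant plus $(1-R_{kl})Z_k$. Hence, up to a null set, $\hat k=k$ exactly when $Z_k$ exceeds a fixed threshold, and $D$ is the excess over that threshold. It follows that

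$$U=\log\frac{\bar\Phi(Z_{\hat k}-D)}{\bar\Phi(Z_{\hat k})}$$

is a standard exponential variable. Integrating (4) over $[Z_{\hat k}-D,Z_{\hat k}]$ gives

$$\tfrac12(Z_{\hat k})_+\min\{D,(Z_{\hat k})_+\}\le U\le D\big(1+(Z_{\hat k})_+\big). \tag{11}$$

*Step 4. Both branches cover.* With probability at least $1-\alpha/2$, we have $\alpha/4\le U\le\log(4/\alpha)$. Work on this event.

If $D\le D_0$, the right side of (11) gives $Z_{\hat k}\ge\lambda$. The interval then covers outside the event in (10).

If $D>D_0$, the left side gives $Z_{\hat k}\le2\log(4/\alpha)/D_0$. For a fixed maximizer $k^*$ of $\nu$, the inequality $X_{\hat k}\ge X_{k^*}$ implies $Z_{\hat k}\ge Z_{k^*}$. The interval therefore covers unless $Z_{k^*}<-\lambda$, which has probability at most $d^{-9}$. □

### B.4 Lower bounds

*Step 1. A prior makes the posterior flat at one level.* Consider $n\to\infty$ independent coordinates. Let $\ell>1$ solve $n\ell\varphi(\ell)=1$, so that $\ell\sim\sqrt{2\log n}$. Draw the $\nu_k$ independently with density $A^{-1}e^{-\ell v+v^2/2}$ on $[0,\ell/2]$. Dominated convergence gives $\ell A\to1$.

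The joint density of $(\nu_k,X_k)$ at $(v,x)$ is $A^{-1}\varphi(x)e^{v(x-\ell)}$. If $|X_k-\ell|\le B/\ell$, the posterior density of $\nu_k$ is thus at most $2e^{B/2}/\ell$.

*Step 2. The maximum lands at that level.* Substituting $x=\ell+y/\ell$ and $v=\ell\tau$ gives

$$n\,\mathbb P(X_1>\ell+y_0/\ell)=\frac1{\ell A}\int_{y_0}^\infty\!\int_0^{1/2}e^{-(1-\tau)y-y^2/(2\ell^2)}\,d\tau\,dy\ \longrightarrow\ \int_0^{1/2}\frac{e^{-(1-\tau)y_0}}{1-\tau}\,d\tau .$$

The limit decreases from $\infty$ to $0$ as $y_0$ increases, so $\ell(X_{\hat k}-\ell)$ is tight. Choose $B=B(\alpha)$ such that $\mathbb P(|X_{\hat k}-\ell|>B/\ell)\le(1-\alpha)/4$ for large $n$, and put $w_0=(1-\alpha)e^{-B/2}\ell/8$. Since $X$ determines $\hat k$, Step 1 shows that every randomized interval satisfies

$$\mathbb P(\nu_{\hat k}\in I,\ |I|\le w_0)\le(1-\alpha)/2. \tag{12}$$

A valid interval therefore has $\mathbb P(|I|>w_0)\ge(1-\alpha)/2$. Taking $n=K$ proves the bound for $I_K$.

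*Step 3. Generic loadings contain this problem.* Take $n=\lfloor d^{1/4}\rfloor$. By (G1), the Gram matrix $R_n$ of $v_1,\dots,v_n$ has $\|R_n-I_n\|_F^2\le6\Lambda/\sqrt d\to0$. By Pinsker's inequality, $N(0,R_n)$ and $N(0,I_n)$ are $o(1)$ apart in total variation.

Draw $\nu_1,\dots,\nu_n$ from the prior. Let $\theta$ be the vector in the span of $v_1,\dots,v_n$ with $\langle v_k,\theta\rangle=\nu_k$ for $k\le n$. For $k>n$, set $\nu_k=\langle v_k,\theta\rangle-H$, with the constant $H$ so large that $\mathbb P(\hat k>n)=o(1)$.

The whole vector $X$ is a function of $(X_1,\dots,X_n)$ and of the independent component of $g$ orthogonal to the span. So (12) holds up to $o(1)$, and the expected width of a valid interval is at least $c_\alpha\sqrt{\log d}$. □

### B.5 The joint tail and B-Zoom's width

We use the following comparison (Chernozhukov et al., 2022, Proposition 2.1). If two centered Gaussian vectors in $\mathbb R^p$ have unit variances and covariances that differ entrywise by at most $\Delta$, their distribution functions differ by $O(\sqrt\Delta\log p)$. Applying it to $(Z,-Z)$ with $\Delta=\sqrt{6\Lambda/d}$ bounds the difference of the joint tails.

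Suppose that $\max_ky_k<r_{\rm sim}$. For $r<r_{\rm sim}$, we have $S_R(r\mathbf 1\vee y)\ge S_R((r\vee\max_ky_k)\mathbf 1)>\alpha$. Hence $\psi(y)=r_{\rm sim}$, and

$$\max_kX_k-\min_kX_k<3r_{\rm sim}\ \Longrightarrow\ \text{B-Zoom accepts all of }[X_{\hat k}-r_{\rm sim},X_{\hat k}]. \tag{13}$$

Under either matrix, Lemma 6 gives $\max_kZ_k\ge(1-o_P(1))\sqrt{2\Lambda}$, so $r_{\rm sim}\ge(1-o(1))\sqrt{2\Lambda}$. A union bound gives $\max_k|Z_k|\le\sqrt{2\Lambda}$ with probability tending to one. At $\nu=0$, (13) proves part (iii). □

## C PROOFS FOR THE EXAMPLES

### C.1 Proof of Theorem 3

*Step 1. We define the interval.* Let $\Omega$ be the event that the loss matrix has exactly $d$ distinct rows, that each has frequency within $d^{-4}$ of $1/d$, and that they have the form (3) with $V$ generic. These rows, taken in lexicographic order, determine $w$ and $V$, because each coordinate takes two values by (G1).

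Off $\Omega$, return $[\hat\mu_{\hat k}\pm\sqrt{\log(8K/\alpha)/(2m)}]$. By Hoeffding's inequality, this branch contributes at most $\alpha/4$ to the noncoverage probability.

On $\Omega$, draw independent $\eta\sim N(0,1)$ and $g_0\sim N(0,I_d)$, and put

$$X=-4\sqrt m\,\hat\mu,\qquad\tilde X=X+V(\eta v_0+d^{-2}g_0).$$

Run Algorithm 1 on $\tilde X$, multiply its output by $-1/(4\sqrt m)$, and extend both ends by $m^{-3/4}$.

*Step 2. Only laws close to a pool matter.* The variances of the frequencies of all atoms sum to at most $1/m$. With probability at least $1-d^8/m\ge1-1/d$, every atom's frequency is therefore within $d^{-4}$ of its probability. A point that is not an atom almost surely occurs at most once.

On these events and $\Omega$, the distinct rows form the deterministic set $\mathcal A$ of atoms with probability at least $1/(2d)$. It follows that $\mathbb P(\Omega)=o(1)$ unless three conditions hold:

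- $\mathcal A$ has the form (3) with $V$ generic.
- Each member of $\mathcal A$ has probability within $2d^{-4}$ of $1/d$.
- The mass outside $\mathcal A$ is at most $m^{-3/4}$.

Assume these, and condition on all rows lying in $\mathcal A$. The rows remain i.i.d., with probabilities $p_i$ within $3d^{-4}$ of $1/d$. Each risk changes by at most $m^{-3/4}$, which the extension absorbs. It suffices to bound the noncoverage of the second branch by $\alpha/2+o(1)$ under this law.

*Step 3. The perturbed data are nearly Gaussian.* Let $N\in\mathbb R^d$ count the draws of each pool vector. Then $X=-4\sqrt m\,w+VY$ with $Y=-\sqrt{d/m}\,N$. The covariance of $Y$ is

$$\Sigma=d(\operatorname{diag}p-pp^\top),\qquad\|\Sigma+v_0v_0^\top-I_d\|_{\rm op}=O(d^{-3}). \tag{14}$$

Zhai (2018, Theorem 1.1) proves that a normalized sum of $m$ centered i.i.d. vectors in $\mathbb R^d$, each of norm at most $\beta$, is within $5\sqrt d\,\beta(1+\log m)/\sqrt m$ of the matching Gaussian in $W_2$ distance. Here $\beta=2\sqrt d$. With (14), this puts $Y+\eta v_0$ within $O(d^{-5/2})$ of $N(\mathbb EY,I_d)$ in $W_2$.

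The total variation distance between $N(x,d^{-4}I_d)$ and $N(x',d^{-4}I_d)$ is at most $d^2\|x-x'\|$. So $Y+\eta v_0+d^{-2}g_0$ is within $O(d^{-1/2})$ of $N(\mathbb EY,(1+d^{-4})I_d)$ in total variation, and hence also of $N(\mathbb EY,I_d)$. Thus $\tilde X$ is within $o(1)$ of $N(\mathbb EX,VV^\top)$.

*Step 4. The selected index is unchanged.* By (G1),

$$\|\tilde X-X\|_\infty\le|\eta|\sqrt{6\Lambda/d}+d^{-2}\|g_0\|=o_P(1/\Lambda).$$

In the Gaussian model the two largest coordinates differ by at least $D/2$, which by (11) exceeds $1/\Lambda$ with probability tending to one. By Step 3, $\tilde X$ and $X$ have the same maximizer with probability $1-o(1)$. Theorem 2(i) now bounds the total noncoverage by $3\alpha/4+o(1)\le\alpha$.

*Step 5. The width claims hold.* Under a pool law, the variance bound of Step 2 gives $\mathbb P(\Omega^c)\le4/d$. Since $\log d=O(\log\log K)$, part (ii) follows.

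On $\Omega$, equation (14) also holds with the empirical frequencies in place of $p$. The sample standard deviations are therefore $1/4+o(1)$, and the sample correlations are at most $2\rho$. Lemma 6 shows that the bootstrap version of $r_{\rm sim}$ is at least $(1-o(1))\sqrt{2\Lambda}$.

With tied risks, Steps 3 and 4 bound the range of $X$ by $2\sqrt{2\Lambda}+o(1)$ with probability tending to one. Every discount at a candidate risk above $\hat\mu_{\hat k}$ is then at most $(2/3+o(1))\sqrt{2\Lambda}$. The argument for (13) proves the last claim. □

### C.2 Proof of Corollary 4

Write $X=\nu+\sqrt{1-\epsilon^2}\,\eta\mathbf 1+\epsilon Vg$, with $\eta$ an independent standard normal.

*Step 1. The upper bound holds.* Given $\eta$, the vector $X/\epsilon$ follows the model of Theorem 2. Fix $\gamma\in(0,\alpha)$, run Algorithm 1 at level $\gamma$ on $X/\epsilon$, and multiply its output by $\epsilon$. The result has width at most $C_\gamma\epsilon\sqrt{\log d}\to0$. It covers $\nu_{\hat k}+\sqrt{1-\epsilon^2}\,\eta$ with probability at least $1-\gamma$. Extending both ends by $z_{1-(\alpha-\gamma)/2}$ gives a valid interval. Let $K\to\infty$ and then $\gamma\downarrow0$.

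*Step 2. The lower bound holds.* Take $\nu=t\mathbf 1$, reveal $g$, and give $t$ a normal prior whose variance tends to infinity. The posterior standard deviation $\varsigma$ tends to $\sqrt{1-\epsilon^2}$. The posterior coverage of $I$ is at most $1-2\bar\Phi(|I|/(2\varsigma))$, which is concave in $|I|$. Jensen's inequality gives $\mathcal W_\alpha(R)\ge2\sqrt{1-\epsilon^2}\,z_{1-\alpha/2}$.

*Step 3. B-Zoom is wide.* Since $\epsilon\sqrt\Lambda\to\infty$, Appendix B.5 gives $r_{\rm sim}\ge(1-o(1))\epsilon\sqrt{2\Lambda}$. At $\nu=0$, the range of $X$ is at most $2\epsilon\sqrt{2\Lambda}$ with probability tending to one. Apply (13). □

### C.3 Proof of Proposition 5

Since $2^d\le K^{0.7}$, every sign vector occurs among the rows with probability tending to one. Assume that it does.

*Step 1. A code is placed at its decoding threshold.* For large $n$, the Gilbert–Varshamov bound for linear codes gives a subgroup $\mathcal C\subseteq\{\pm1\}^n$ with at least $2^{n/10}$ elements and Hamming distance at least $n/10$.

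Let $x$ be uniform on $\mathcal C$ and observe $y=\gamma x+g$, with $g\sim N(0,I_n)$. The most likely codeword is $\hat x=\arg\max_{x'\in\mathcal C}\langle x',y\rangle$. Write $p(y)$ for its posterior probability.

Fano's inequality gives $\mathbb Ep\le(n\gamma^2/2+\log2)/\log|\mathcal C|$. A union bound gives $1-\mathbb Ep\le2^ne^{-\gamma^2n/20}$. By continuity, $\mathbb Ep=1/2$ at some $\gamma$ between two positive absolute constants. Fix that $\gamma$.

*Step 2. The event $\{1/8\le p\le3/4\}$ has probability at least $c/\sqrt n$, for an absolute $c>0$.* By the group symmetry, we may compute this probability at a fixed $x$. Since $\mathbb Ep=1/2$, we have $\mathbb P(p\ge1/4)\ge1/3$ and $\mathbb P(p>3/4)\le2/3$. If $\mathbb P(p\ge1/4)>5/6$, the claim follows.

Otherwise use the Gaussian isoperimetric inequality: the $r$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+r)$. Apply it to $\{p\ge1/4\}$ with $r=(\log2)/(2\gamma\sqrt n)$. The neighborhood adds measure at least $c/\sqrt n$. The function $\log p$ is $2\gamma\sqrt n$-Lipschitz, so $1/8\le p<1/4$ on the added part.

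*Step 3. Independent blocks give a prior.* For a constant $B$ chosen below, take $J=\lceil B\sqrt n\rceil$ blocks, with $n$ maximal subject to $Jn\le d$. Then $n$ is of order $d^{2/3}$. Draw independent uniform codewords and put $\theta=\gamma(x_1,\dots,x_J,0)$.

Keep one row for each member of $\mathcal C^J$, padded with ones. Set $\nu_k=\langle v_k,\theta\rangle$ on the kept rows and $\nu_k=\langle v_k,\theta\rangle-H$ on the others. The data are a function of $Y\sim N(\theta,I_d)$. Outside an event whose probability vanishes as $H\to\infty$,

$$\nu_{\hat k}=\frac\gamma{\sqrt d}\sum_{j=1}^J\langle\hat x_j,x_j\rangle .$$

*Step 4. The posterior is spread out.* Given $Y$, the summands are independent. Each equals $n$ with probability $p(y_j)$ and is at most $4n/5$ otherwise. Let $N$ count the blocks with $1/8\le p(y_j)\le3/4$. Each of their summands puts mass at most $7/8$ on any interval of length $n/10$.

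The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of independent variables, $N\ge1$ of which have this property, puts mass at most $C/\sqrt N$ on any interval of that length, with $C$ absolute. By Step 2, $N$ is binomial with mean at least $cB$. For $B=B(\alpha)$ and $H$ large enough, every randomized interval thus satisfies

$$\mathbb P\big(\nu_{\hat k}\in I,\ |I|\le\gamma n/(10\sqrt d)\big)\le(1-\alpha)/2 .$$

A valid interval exceeds this width with probability at least $(1-\alpha)/2$, and $n/\sqrt d$ is of order $d^{1/6}$. □
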